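\documentclass{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{edefinition}{Existing Definition}
\newtheorem{example}{Example}

\def\actions{\mathcal{A}}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\Pr{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\ba{\mathbf{a}}
\def\eqd{\stackrel{\mathrm{d}}{=}}

\title{A Short Proof of the Characterization of Stationary Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Kuang, and Van Roy showed that a bandit is stationary exactly when no agent can distinguish it from some bandit with exchangeable rewards. Their proof extracts a latent distribution by de Finetti's theorem, samples a new bandit from it, and matches the two bandits by sorting rewards according to action. We show that these three steps can be omitted. With $K$ actions, the required bandit is $R^{\star}_{t,a} = R_{tK+a,a}$, a re-indexing of the given rewards. One application of the definition of stationarity shows that it is exchangeable. A second, together with a product formula for the distribution of a history, shows that it is indistinguishable from the given bandit. The existence and uniqueness of strongly stationary representatives follow in a few more lines. The proof is self-contained, and it remains valid for reward spaces on which de Finetti's theorem fails.
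\end{abstract}

\section{Introduction}

A bandit is commonly called stationary when its reward distribution stays fixed over time. That distribution is latent, and the rewards do not determine it \citep{liu2023definition, liu2026nonidentifiability}. One remedy is to require that the sequence of reward vectors be exchangeable \citep{liu2022predictive}, but this constrains the dependence among simultaneous rewards, which an agent never observes. Liu, Kuang, and Van Roy \citep{liu2023definition} therefore define stationarity using only rewards that can be observed together. Their main result on this definition \citep[Theorem~3]{liu2023definition} is a characterization: the stationary bandits are those that offer an agent the same experience as some exchangeable bandit.

We give a shorter proof of this characterization at full strength. The existing proof arranges some of the rewards into blocks and applies de Finetti's theorem to the blocks in order to build a new bandit. Our proof rests on the observation that the sequence of blocks is already the bandit being sought. No representation, extension, or limit theorem is then needed, and the only tool we use is the tower property of conditional expectation. We also prove the two companion results \citep[Theorems~2 and~4]{liu2023definition}. The results of that paper on regret are separate, and we do not revisit them.

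Both ingredients of our proof have precedents. The blocks appear in \citep{liu2023definition}, in the proof and in the definition of strong stationarity. The closest argument known to us comes from physics. Christandl and Toner \citep[Lemma~4]{christandl2009finite} simulate a symmetric no-signalling system with finitely many outcomes by dividing its particles into groups and performing each measurement on a different member of each group. They attribute the technique to Werner; see also \citep{terhal2003symmetric}. Their computation is the finite analogue of our equation~\eqref{eq:same}. The other ingredient, which separates the policy from the environment in the distribution of a history, is standard \citep[Section~4.6]{lattimore2020bandit}, and we prove the version we need. Our contribution is to show that these two ingredients suffice for all three theorems.

The characterization itself also has relatives. Piermont and Teper \citep{piermont2019exploration} earlier gave a necessary and sufficient condition for the observable margins of an agent's beliefs to be consistent with an exchangeable process, along with a notion of strong exchangeability. We have not examined their proof and claim no priority over it; our step-by-step comparison is with \citep{liu2023definition}. Kausik, Tan, and Tewari \citep{kausik2024leveraging} prove a de Finetti theorem for stateless decision processes, which supplies a latent representation of the kind that we avoid.

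\section{The Existing Proof Passes Through a Latent Distribution}
\label{section:existing}

This section recalls the setting of \citep{liu2023definition} and then reviews the proof given there.

\subsection{Bandits, Stationarity, and Equivalence}

We write $\N = \{1,2,\ldots\}$ and $[n] = \{1,\ldots,n\}$, and use $\eqd$ for equality in distribution. For processes, this means equality of all finite-dimensional distributions. Fix the action set $\actions = [K]$. A \emph{bandit} is a stochastic process $R = \{R_t\}_{t \in \N}$ with values in $\R^K$. It is \emph{exchangeable} if, for each $n$, the distribution of $(R_{t_1},\ldots,R_{t_n})$ is the same for all choices of distinct $t_1,\ldots,t_n$.

An agent sees one reward per timestep. It is convenient to name the lists of rewards that it could see.

\begin{definition}[\textbf{Schedule}]
A schedule is a finite list $s = ((t_1,a_1),\ldots,(t_n,a_n))$ in $\N \times \actions$ whose timesteps $t_1,\ldots,t_n$ are distinct, though not necessarily increasing. Its action sequence is $(a_1,\ldots,a_n)$, and we write $R[s] = (R_{t_1,a_1},\ldots,R_{t_n,a_n})$.
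\end{definition}

In this notation, the definition of stationarity in \citep{liu2023definition} reads as follows.

\begin{edefinition}[\textbf{Stationarity}]
A bandit $R$ is stationary if $R[s] \eqd R[s']$ whenever the schedules $s$ and $s'$ have the same action sequence. Otherwise it is non-stationary.
\end{edefinition}

A \emph{history} is a finite list of action-reward pairs. A \emph{policy} $\pi$ assigns to each history $h$, measurably, a distribution $\pi(\cdot \mid h)$ on $\actions$. Executing $\pi$ in $R$ produces actions $A_0, A_1, \ldots$ and histories $H_t = (A_0,R_{1,A_0},\ldots,A_{t-1},R_{t,A_{t-1}})$, with $H_0$ empty. Given $H_t$, the action $A_t$ has distribution $\pi(\cdot \mid H_t)$ and is independent of $R$. That is,
\begin{equation}
\Pr(A_t = a \mid H_t, R) = \pi(a \mid H_t) \quad \text{a.s., for all } t \geq 0 \text{ and } a \in \actions.
\label{eq:policy}
\end{equation}
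We write $H_t^{\pi \to R}$ when the policy and the bandit need to be displayed.

\begin{edefinition}[\textbf{Equivalence}]
Bandits $R$ and $R'$ are equivalent, written $R \sim R'$, if $H_T^{\pi \to R} \eqd H_T^{\pi \to R'}$ for every policy $\pi$ and every $T \in \N$.
\end{edefinition}

\subsection{Steps of the Existing Proof}

Given a stationary bandit $R$, the proof in \citep{liu2023definition} obtains an equivalent exchangeable bandit in five steps.
\begin{enumerate}
\item It forms the blocks $(R_{nK+1,1},\ldots,R_{nK+K,K})$ and notes that they are exchangeable.
\item It invokes de Finetti's theorem to obtain a random distribution $P$ on $\R^K$, given which the blocks are i.i.d.
\item It samples a new bandit $R'$ whose reward vectors are conditionally i.i.d.\ according to $P$.
\item It compares $R$ with $R'$ along a fixed action sequence by sorting the timesteps by action, assigning a range of blocks to each action, and undoing the sorting.
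\item It passes from fixed action sequences to policies by an induction that compares the conditional distributions of the next reward given the history.
\end{enumerate}
Steps 2 and 3 return a process with the same distribution as the one formed in Step 1. We drop them, and Step 4 then becomes an instance of the definition of stationarity. In Step 5, we condition on the whole reward process instead of on the history. Only the actions remain random, so conditional distributions of rewards never arise, and a single formula covers discrete and continuous rewards alike.

\section{A Direct Construction of the Exchangeable Bandit}
\label{section:direct}

We now present the construction and state the three theorems. Complete proofs are in the Appendix.

\subsection{The Construction}

\begin{definition}[\textbf{Staggered Bandit}]
The staggered version of a bandit $R$ is the bandit $R^{\star}$ given by
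\[
R^{\star}_{t,a} = R_{tK+a,\,a}, \qquad t \in \N,\ a \in \actions.
\]
\end{definition}

The map $(t,a) \mapsto tK+a$ is injective on $\N \times \actions$. Hence \emph{distinct entries of $R^{\star}$ come from distinct timesteps of $R$}, and each keeps its action. Stationarity of $R$ therefore applies to any finite list of distinct entries of $R^{\star}$, including entries that are simultaneous in $R^{\star}$.

The two-action case of an example from \citep{liu2023definition} illustrates the effect.

\begin{example}[\textbf{Staggering a Bandit with Dependent Noises}]
Let $X_1,Y_1,X_2,Y_2,\ldots$ be independent fair bits. Let $R_t = (X_t,Y_t)$ for odd $t$ and $R_t = (X_t,X_t)$ for even $t$. Every schedule reads independent fair bits, so $R$ is stationary. It is not exchangeable, because $R_1$ and $R_2$ differ in distribution. Its staggered version $R^{\star}_t = (X_{2t+1},X_{2t+2})$ is an i.i.d.\ sequence.
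\end{example}

\subsection{Stationarity and Exchangeability}

Lemma~\ref{lemma:schedules} in the Appendix shows that two bandits are equivalent exactly when they agree in distribution on every schedule. Since stationarity refers only to these distributions, we recover \citep[Theorem~2]{liu2023definition}.

\begin{restatable}{theorem}{thminvariance}
\textbf{(Equivalence Preserves Stationarity).}
\label{theorem:invariance}
Two equivalent bandits are either both stationary or both non-stationary.
\end{restatable}

The next result is the characterization \citep[Theorem~3]{liu2023definition}, with the exchangeable bandit made explicit.

\begin{restatable}{theorem}{thmmain}
\textbf{(Characterization of Stationary Bandits).}
\label{theorem:main}
A bandit $R$ is stationary if and only if it is equivalent to an exchangeable bandit. In that case, $R^{\star}$ is exchangeable and $R \sim R^{\star}$.
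\end{restatable}

\subsection{Strongly Stationary Bandits as Fixed Points}

The representatives that \citep{liu2023definition} selects for the classes of stationary bandits are those whose distribution is unchanged by staggering.\footnote{The definition printed in \citep{liu2023definition} has action $1$ in the second coordinate of each block. We read this as action $2$, as in the paragraph that follows it there.}

\begin{edefinition}[\textbf{Strong Stationarity}]
A bandit $R$ is strongly stationary if it is stationary and $R \eqd R^{\star}$.
\end{edefinition}

Staggering keeps a stationary bandit in its equivalence class, and the distribution of the result depends only on the class. These two facts give \citep[Theorem~4]{liu2023definition}.

\begin{restatable}{theorem}{thmrepresentative}
\textbf{(Existence and Uniqueness of Representatives).}
\label{theorem:representative}
The stationary bandits are exactly those equivalent to a strongly stationary bandit. Strongly stationary bandits $R$ and $R'$ satisfy $R \sim R'$ if and only if $R \eqd R'$.
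\end{restatable}

\subsection{Application to General Action and Reward Spaces}

Our proofs use no property of the map $(t,a) \mapsto tK+a$ other than injectivity, and no structure on $\R$ other than its $\sigma$-algebra. They therefore apply when $\actions$ is countable and the rewards lie in an arbitrary measurable space. One fixes an injection $\phi : \N \times \actions \to \N$ and writes $\phi(t,a)$ for $tK+a$ throughout; the sum in \eqref{eq:history} becomes a countable sum of nonnegative terms.

In this generality, an exchangeable sequence need not be a mixture of i.i.d.\ sequences \citep{dubins1979exchangeable}. Thus the characterization holds even where the latent distribution used by the existing proof does not exist.

\section{Conclusion}

Every stationary bandit contains, among its own rewards, an exchangeable bandit that no agent can distinguish from it. Working with that bandit directly reduces the characterization of Liu, Kuang, and Van Roy to one product formula and two uses of the definition of stationarity. Their definition was designed to avoid latent reward distributions, and the proofs of its structural properties can avoid them as well.

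\appendix

\section{Organization of the Appendix}
The proofs below rely on none of the cited results.
\begin{itemize}
\item Section~\ref{section:invariance} proves Lemma~\ref{lemma:schedules} and Theorem~\ref{theorem:invariance}.
\item Section~\ref{section:main} proves Theorem~\ref{theorem:main}.
\item Section~\ref{section:representative} proves Theorem~\ref{theorem:representative}.
\end{itemize}

\section{Proof of Theorem~\ref{theorem:invariance}}
\label{section:invariance}

We begin with the only step that involves policies. The statement is a variant of \citep[Lemma~1]{liu2023definition}, which we prove directly from \eqref{eq:policy}.

\begin{lemma}[\textbf{Schedules Determine Experience}]
\label{lemma:schedules}
$R \sim R'$ if and only if $R[s] \eqd R'[s]$ for every schedule $s$.
\end{lemma}

\begin{proof}
We treat the two implications in turn.
\begin{enumerate}
\item ``$\Rightarrow$'': Given $s = ((t_k,a_k))_{k \in [n]}$, let $\pi$ choose $a_k$ after every history of length $t_k - 1$, and action $1$ after all other histories. This is well defined because the $t_k$ are distinct. For $T = \max_k t_k$, the same coordinate projection takes $H_T^{\pi \to R}$ to $R[s]$ and $H_T^{\pi \to R'}$ to $R'[s]$. Hence $R[s] \eqd R'[s]$.

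\item ``$\Leftarrow$'': Fix $\pi$ and $T$. For $\ba = (a_0,\ldots,a_{T-1}) \in \actions^T$ and $0 \leq t \leq T$, let
\[
E_t^{\ba} = \{A_0 = a_0,\ldots,A_{t-1} = a_{t-1}\}, \qquad
G_t^{\ba} = (a_0,R_{1,a_0},\ldots,a_{t-1},R_{t,a_{t-1}}).
\]
The event $E_t^{\ba}$ is determined by $H_t$. On this event $H_t$ equals $G_t^{\ba}$, which is a function of $R$. So for $t < T$, the tower property and \eqref{eq:policy} give
\[
\Pr(E_{t+1}^{\ba} \mid R) = \E\big[\1_{E_t^{\ba}}\, \pi(a_t \mid H_t) \,\big|\, R\big] = \Pr(E_t^{\ba} \mid R)\, \pi(a_t \mid G_t^{\ba}).
\]
Since $E_0^{\ba}$ is the sure event, $\Pr(E_T^{\ba} \mid R) = \prod_{t<T} \pi(a_t \mid G_t^{\ba})$. Thus, for every measurable set $B$ of histories,
\begin{equation}
\Pr(H_T \in B) = \sum_{\ba \in \actions^T} \Pr\big(E_T^{\ba} \cap \{G_T^{\ba} \in B\}\big)
= \sum_{\ba \in \actions^T} \E\left[\1\{G_T^{\ba} \in B\} \prod_{t=0}^{T-1} \pi(a_t \mid G_t^{\ba})\right].
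\label{eq:history}
\end{equation}
The term indexed by $\ba$ depends on the bandit only through the distribution of $R[s]$ for the schedule $s = ((1,a_0),\ldots,(T,a_{T-1}))$. The sum is therefore the same for $R$ and $R'$. \qedhere
\end{enumerate}
\end{proof}

\thminvariance*
\begin{proof}
Let $R \sim R'$ with $R$ stationary. If the schedules $s$ and $s'$ have the same action sequence, Lemma~\ref{lemma:schedules} gives $R'[s] \eqd R[s] \eqd R[s'] \eqd R'[s']$. Hence $R'$ is stationary. The roles of $R$ and $R'$ are symmetric.
\end{proof}

\section{Proof of Theorem~\ref{theorem:main}}
\label{section:main}

\thmmain*
\begin{proof}
We treat the two implications in turn.
\begin{enumerate}
\item ``$\Leftarrow$'': Let $R \sim R'$ with $R'$ exchangeable. The distribution of $(R'_{t_1},\ldots,R'_{t_n})$ does not depend on the distinct timesteps $t_1,\ldots,t_n$, so neither does that of $(R'_{t_1,a_1},\ldots,R'_{t_n,a_n})$. Thus $R'$ is stationary, and so is $R$ by Theorem~\ref{theorem:invariance}.

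\item ``$\Rightarrow$'': Let $R$ be stationary, and let $t_1,\ldots,t_n$ be distinct. The list
\begin{equation}
(R^{\star}_{t_1},\ldots,R^{\star}_{t_n}) = (R_{t_kK+a,\,a})_{k \in [n],\, a \in \actions}
\label{eq:blocks}
\end{equation}
reads $R$ at $nK$ distinct timesteps, with the action sequence $1,\ldots,K$ repeated $n$ times. By stationarity, its distribution does not depend on $t_1,\ldots,t_n$. Hence $R^{\star}$ is exchangeable.

For any schedule $s = ((t_k,a_k))_{k \in [n]}$, the timesteps $t_kK+a_k$ are distinct, so stationarity also gives
\begin{equation}
R^{\star}[s] = (R_{t_kK+a_k,\,a_k})_{k \in [n]} \eqd (R_{t_k,a_k})_{k \in [n]} = R[s].
\label{eq:same}
\end{equation}
Hence $R \sim R^{\star}$ by Lemma~\ref{lemma:schedules}. \qedhere
\end{enumerate}
\end{proof}

\section{Proof of Theorem~\ref{theorem:representative}}
\label{section:representative}

\thmrepresentative*
\begin{proof}
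The right side of \eqref{eq:blocks} is $R[s]$ for a schedule $s$ that does not depend on $R$. So Lemma~\ref{lemma:schedules} shows that, for any two bandits,
\begin{equation}
R \sim R' \quad \Longrightarrow \quad R^{\star} \eqd (R')^{\star}.
\label{eq:class}
\end{equation}
\begin{itemize}
\item If $R$ is stationary, then $R \sim R^{\star}$ by Theorem~\ref{theorem:main}. Hence $R^{\star}$ is stationary by Theorem~\ref{theorem:invariance}, and $R^{\star} \eqd (R^{\star})^{\star}$ by \eqref{eq:class}. That is, $R^{\star}$ is strongly stationary. Conversely, a bandit equivalent to a strongly stationary one is stationary by Theorem~\ref{theorem:invariance}.
\item If $R$ and $R'$ are strongly stationary and equivalent, then $R \eqd R^{\star} \eqd (R')^{\star} \eqd R'$ by \eqref{eq:class}. Conversely, $R \eqd R'$ implies $R \sim R'$ by Lemma~\ref{lemma:schedules}. \qedhere
\end{itemize}
\end{proof}

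\end{document}
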